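# A short proof of the information-theoretic limits of learning layered Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the theorem of Ghoshal and Honorio on the number of samples needed to recover a layered Bayesian network, sparse or non-sparse. The setting is theirs: the layers and the candidate conditional distributions are fixed, the true structure is uniformly random, and $K_{\max}\in(0,\infty)$ is the largest expected Kullback-Leibler divergence between two candidate conditional distributions of a node. We obtain their thresholds with the same constants. The proof changes the parents of one node and applies $\log z\le z-1$ once. It does not use entropy, mutual information or Fano's inequality. It also gives a threshold that is never smaller than the original one: every learner fails with probability at least $1/2$ if it has at most $\log(\Delta/2)/(2K_{\max})$ samples, where $\Delta$ is the number of ways to change the parent set of a single node.

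## 1 Introduction

**Motivation:** A layered Bayesian network arranges $M$ variables in layers, and each variable takes its parents from the next layer up. Ghoshal and Honorio [1, Theorem 1] bounded from below the sample size at which any procedure can recover a uniformly random structure of this kind. Their bounds for conditional probability table, noisy-OR, logistic and Gaussian networks all rest on that theorem. It is therefore natural to ask how little is needed to prove it.

**Comparison with Fano's method:** The proof in [1] is global. It decomposes the Kullback-Leibler (KL) divergence between two arbitrary networks into a sum over nodes. It then bounds the mutual information by an average of such divergences, counts the networks, and applies Fano's inequality. The mutual information bound and Fano's inequality are both imported results.

The threshold that comes out, however, is an average over nodes, which suggests changing one node at a time. When only one parent set changes, all factors of the likelihood ratio cancel except those of that node. We show that such comparisons already give the whole theorem.

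**Contribution:** All of our results concern the layered ensembles of [1], with fixed candidate conditional distributions, a uniformly random structure and $0<K_{\max}<\infty$.

- (I) We prove both parts of [1, Theorem 1] from first principles, for discrete or continuous variables and for deterministic or randomized learners. The only analytic tools are $\log z\le z-1$ and the arithmetic-geometric mean inequality.
- (II) The argument gives the threshold $\log(\Delta/2)/(2K_{\max})$, where $\Delta$ counts the single-node changes. For some unbalanced layer sizes it exceeds the original threshold by a factor of order $M$. Whenever $\Delta\ge4$, noisy parity networks attain it up to an absolute constant.

**Outline:** Section 2 reviews the earlier work that we draw on, and Section 3 fixes the model. Section 4 states the main results, and Section 5 examines the new threshold on two examples. Section 6 concludes. Complete proofs are in the Appendix.

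## 2 Related Work

Ghoshal and Honorio [1] use Fano's method in the form given by Yu [3]. A later version of their paper [2] also treats non-layered graphs and random parameters. It uses an extension of Fano's inequality and a different hypothesis, namely a bound on the divergence from a fixed reference distribution. The theorem proved here is the one in [1]. Gao et al. [4] obtain optimal rates for equal-variance Gaussian networks, again through Fano's inequality.

Short proofs of Fano-type inequalities are known. Baraud [5] obtains one from Jensen's inequality applied to a maximum of likelihood ratios. Gerchinovitz et al. [6] reduce to Bernoulli distributions by convexity and data processing, and they let the alternative distribution vary with the hypothesis. Substituting such a proof for Fano's inequality in [1] leaves in place the comparison of arbitrary networks and the count of the ensemble.

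Our ingredients have precedents. Averaging over pairs of hypotheses that differ in one coordinate is the idea of Assouad's lemma (see [3]). Santhanam and Wainwright [7] and Chen et al. [8] apply Fano-type bounds to single-edge and single-vertex perturbations. The observation that all wrong answers together have only the probability of error underlies the inequality of Birgé [9], which is the closest antecedent of our Lemma 1. Applied to one network and its single-node changes, that inequality gives a similar bound on the *worst-case* error. Our use of $\log z\le z-1$ is the usual elementary form of the Gibbs, or Donsker-Varadhan, variational inequality, and the reduction in [6] could replace it.

What we add is the combination. Averaging over the symmetric relation "differ at one node" controls the *average* error over the whole ensemble, and it loses nothing in the constants of [1]. We are not aware of an earlier proof of the theorem along these lines.

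## 3 Problem Formulation

Fix $L\ge2$ layers of sizes $M_1,\dots,M_L\ge1$, with $M$ nodes in total. Let $V$ be the set of nodes in layers $1,\dots,L-1$, and let $m=|V|$. Nodes in layer $L$ have no parents.

A network $f$ assigns an admissible parent set $\pi_v(f)$ to each $v\in V$, and every combination of admissible sets is allowed. For a node $v$ in layer $l$, the admissible sets are:

- all subsets of layer $l+1$, in the non-sparse ensemble $\mathcal F_{M,L}$;
- the subsets of layer $l+1$ of size at most $S$, for an integer $S\ge1$, in the sparse ensemble $\mathcal F_{M,L,S}$.

We write $\mathcal F$ for either ensemble and $k_v\ge2$ for the number of admissible sets of $v$.

For each node $v$ and each admissible $\pi$, fix a conditional density $p_{v,\pi}(x_v\mid \mathbf x_\pi)$ with respect to a $\sigma$-finite measure on the values of $X_v$. Counting measure and Lebesgue measure are the usual cases. One observation from $f$ has density

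$$\prod_v p_{v,\pi_v(f)}\big(x_v\mid\mathbf x_{\pi_v(f)}\big), \tag{1}$$

where the product runs over all $M$ nodes. We write $P_f$ for the density of a data set $\mathcal S$ of $N$ i.i.d. observations. As in [1], the conditional distributions enter only through

$$K_{\max}=\max_{f,f'\in\mathcal F}\ \max_{v\in V}\ \mathbb E_{\mathbf X\sim f}\Big[\mathbb{KL}\Big(p_{v,\pi_v(f)}(\cdot\mid \mathbf X_{\pi_v(f)})\,\Big\|\,p_{v,\pi_v(f')}(\cdot\mid\mathbf X_{\pi_v(f')})\Big)\Big]. \tag{2}$$

We assume $0<K_{\max}<\infty$, so that the thresholds below are meaningful. Logarithms are natural.

The true network $\bar f$ is uniform on $\mathcal F$, and $\mathcal S$ is drawn from $P_{\bar f}$. A learner sees $\mathcal S$ and outputs $\hat f$. It may be randomized, and it may know the layers and all the densities $p_{v,\pi}$.

Finally, call two networks *neighbors*, written $f\sim f'$, if their parent sets differ at exactly one node. This relation is symmetric, and every network has the same number of neighbors:

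$$\Delta=\sum_{v\in V}(k_v-1)\ \ge 1 .$$

## 4 Main Results

The following lemma contains all of the probability in the argument.

**Lemma 1** (Single-node bound). *In the setting of Section 3, if $NK_{\max}\le\frac12\log(\Delta/2)$, then every learner has $\Pr\{\hat f\ne\bar f\}\ge1/2$.*

*Proof Sketch.* Let $\varepsilon$ be the error probability, and let $R$ be the likelihood ratio of a random neighbor of $\bar f$ against $\bar f$. Only one node contributes to $R$, so $\mathbb E[\log R]\ge-NK_{\max}$. An answer that is right for $\bar f$ is wrong for each of its neighbors, which gives $\mathbb E[R\,\mathbf 1[\hat f=\bar f]]\le\varepsilon/\Delta$. Now apply $\log z\le z-1$ to the variable that equals $\Delta R$ on success and $R/2$ on failure. $\square$

**Theorem 1** (Sample size needed for layered networks; Ghoshal and Honorio [1]). *In the setting of Section 3, if $N\le g$, then every learner has $\Pr\{\hat f\ne\bar f\}\ge1/2$, where $g$ is as follows.*

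(A) *For $\mathcal F=\mathcal F_{M,L}$,*
$$g=\frac{\big(\sum_{l=1}^{L-1}M_lM_{l+1}-2\big)\log2}{2K_{\max}\sum_{l=1}^{L-1}M_l}.$$

(B) *For $\mathcal F=\mathcal F_{M,L,S}$,*
$$g=\frac{S\sum_{l=1}^{L-1}M_l\log(M_{l+1}/S)-2\log2}{2K_{\max}\sum_{l=1}^{L-1}M_l}.$$

*Proof Sketch.* The arithmetic-geometric mean inequality gives $gK_{\max}\le\frac12\log(\Delta/2)$, so Lemma 1 applies. $\square$

The four special cases listed in [1, Theorem 1] follow by substitution, as Table 1 shows.

| Layer sizes | Ensemble | $2K_{\max}\,g$ | Order of $g$ stated in [1] |
|---|---|---|---|
| All equal to $M/L$ | Non-sparse | $(M/L-2/m)\log2$ | $\mathcal O\big((M/L)/K_{\max}\big)$ |
| All equal to $M/L$ | Sparse | $S\log\frac{M}{LS}-\frac2m\log2$ | $\mathcal O\big(S\log(M/L)/K_{\max}\big)$ |
| $M_1=1,\ M_2=M-1$ | Non-sparse | $(M-3)\log2$ | $\mathcal O\big(M/K_{\max}\big)$ |
| $M_1=1,\ M_2=M-1$ | Sparse | $S\log\frac{M-1}{S}-2\log2$ | $\mathcal O\big((S\log M)/K_{\max}\big)$ |

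Table 1: The thresholds of Theorem 1 for deep and shallow networks.

## 5 Implications for Specific Bayesian Networks

This section is not needed for Theorem 1. It shows what the threshold of Lemma 1 gains, and how much room for improvement remains.

### 5.1 Networks with Unbalanced Layers

Take $M=2n$ with $n\ge2$, and place $n$ layers of one node each below a top layer of $n$ nodes. In the non-sparse ensemble, $\Delta=2^n+n-2$. The two thresholds satisfy

$$g=\frac{(2n-3)\log 2}{2nK_{\max}}<\frac{\log2}{K_{\max}},\qquad \frac{\log(\Delta/2)}{2K_{\max}}\ge\frac{(n-1)\log2}{2K_{\max}}.$$

**Remarks:** The gain is a factor of order $M$. Theorem 1 averages $\log k_v$ over the nodes, so many easy nodes can hide one hard node. Lemma 1 depends on the logarithm of the sum $\sum_v(k_v-1)$, in which the hard node counts fully.

### 5.2 Noisy Parity Networks

Consider the binary conditional probability table networks given by

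$$X_v=\xi_v\prod_{u\in\pi_v(f)}X_u .$$

Here the $\xi_v\in\{-1,1\}$ are independent, $\Pr\{\xi_v=-1\}=1/5$, and an empty product equals $1$.

**Lemma 2** (Matching bound for noisy parities). *For these networks, in either ensemble and for any layer sizes, $0<K_{\max}\le\log4$. For every $\delta\in(0,1)$, some learner has error probability at most $\delta$ whenever $NK_{\max}\ge35\log(\Delta/\delta)$.*

**Remarks:** If $\Delta\ge4$, then $\log(4\Delta)\le4\log(\Delta/2)$. Taking $\delta=1/4$, we see that for such ensembles no threshold depending only on the ensemble and on $K_{\max}$ can improve on Lemma 1, for all values of $K_{\max}$, by more than an absolute constant factor. Other conditional distributions may of course require more samples.

## 6 Conclusion

We derived the lower bounds of Ghoshal and Honorio for layered networks, with their constants, by comparing the true network only with its neighbors. The argument relies on the fact that one parent set can be replaced without constraining the others. When no ordering of the nodes is given, acyclicity couples these choices and the number of neighbors varies between networks. It would be interesting to find an equally short argument under the uniform distribution on all directed acyclic graphs.

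## Appendix

### Proofs for Main Results

*Proof of Theorem 1 (Sample size needed for layered networks).* We have $k_v-1\ge k_v/2$. We also have $m/4\ge4^{-1/m}$: this is an equality for $m=1,2$, it reads $27\ge16$ for $m=3$, and it is clear for $m\ge4$. The arithmetic-geometric mean inequality therefore gives

$$\frac\Delta2\ \ge\ \frac14\sum_{v\in V}k_v\ \ge\ \frac m4\Big(\prod_{v\in V}k_v\Big)^{1/m}\ \ge\ \Big(\frac14\prod_{v\in V}k_v\Big)^{1/m}. \tag{3}$$

Let $v$ be in layer $l$, and put $n=M_{l+1}$. In case (A), $k_v=2^n$. In case (B), $k_v\ge(n/S)^S$. This is trivial if $S>n$, and otherwise $k_v\ge\binom nS=\prod_{j=0}^{S-1}\frac{n-j}{S-j}\ge(n/S)^S$.

Taking logarithms in (3) gives $\log(\Delta/2)\ge2K_{\max}\,g$ in both cases. Hence $N\le g$ implies the hypothesis of Lemma 1. $\square$

*Proof of Lemma 1 (Single-node bound).* Let $\varepsilon=\Pr\{\hat f\ne\bar f\}$. Given $\bar f$, draw $f'$ uniformly from its $\Delta$ neighbors, independently of $(\mathcal S,\hat f)$. Put

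$$R=P_{f'}(\mathcal S)/P_{\bar f}(\mathcal S).$$

Since each $P_{f'}$ integrates to one, $\mathbb E[R]\le1$.

Condition on $\bar f$ and $f'$, and let $v$ be the node at which they differ. All other factors of (1) cancel. Thus $-\log R$ is a sum of $N$ log-ratios of the two conditional densities of $X_v$, one for each observation. Averaging first over $X_v$ given the layer above it shows that the mean of each log-ratio is one of the expectations in (2). Hence

$$\mathbb E[\log R]\ge-NK_{\max}. \tag{4}$$

These expectations are well defined because $(\log r)_+\le r$. In particular, $R>0$ almost surely and $\log R$ is integrable.

Next, let $\phi(f\mid s)$ be the probability that the learner outputs $f$ on data $s$. Multiplying by $R$ replaces the density of the true network by that of its neighbor. Exchanging the two sums, which the symmetry of $\sim$ allows, we get

$$
\begin{aligned}
\Delta\,\mathbb E\big[R\,\mathbf 1[\hat f=\bar f]\big]
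&\le\frac1{|\mathcal F|}\sum_{f}\sum_{h\sim f}\int\phi(f\mid s)\,P_h(s)\,ds\\
&=\frac1{|\mathcal F|}\sum_h\Pr\{\hat f\sim h\mid\bar f=h\}\ \le\ \varepsilon .
\end{aligned}\tag{5}
$$

The last step holds because a neighbor of the true network is a wrong answer.

Finally, let $Z=\Delta R$ if $\hat f=\bar f$, and $Z=R/2$ otherwise. Using (4), then $\log z\le z-1$, and then (5) together with $\mathbb E[R]\le1$, we obtain

$$(1-\varepsilon)\log\Delta-\varepsilon\log2-NK_{\max}\ \le\ \mathbb E[\log Z]\ \le\ \mathbb E[Z]-1\ \le\ \varepsilon-\tfrac12 .$$

If $\varepsilon<1/2$, the right side is negative, while the left side is at least $\frac12\log(\Delta/2)-NK_{\max}\ge0$. Therefore $\varepsilon\ge1/2$. $\square$

### Proofs for Specific Bayesian Networks

*Proof of Lemma 2 (Matching bound for noisy parities).* All conditional probabilities equal $1/5$ or $4/5$, so $K_{\max}\le\log4$.

Fix a true network, a node $v\in V$ with parent set $\pi$, and an admissible $\pi'\ne\pi$. Write $\chi_\pi=\prod_{u\in\pi}X_u$, and let $a=\Pr\{\chi_\pi\ne\chi_{\pi'}\}$. Choose $u$ in exactly one of $\pi$ and $\pi'$. Flipping $\xi_u$ flips $X_u$ and no other variable in its layer, so it flips $\chi_\pi\chi_{\pi'}$. Conditioning on all other noise variables gives $a\ge1/5$. In particular, $K_{\max}>0$.

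For each node, let the learner choose an admissible set whose parity agrees with that node in the largest number of observations. For one observation, put

$$D=\mathbf 1[X_v=\chi_{\pi'}]-\mathbf 1[X_v=\chi_\pi].$$

Since $\xi_v$ is independent of the layer above $v$, the variable $D$ equals $1$, $-1$ and $0$ with probabilities $a/5$, $4a/5$ and $1-a$. Thus $\mathbb E[2^D]=1-a/5\le e^{-1/25}$.

The learner can choose $\pi'$ only if the $N$ independent copies of $D$ have a nonnegative sum. By Markov's inequality, this has probability at most $e^{-N/25}$. There are $\Delta$ pairs $(v,\pi')$, so the error probability is at most $\Delta e^{-N/25}$.

Since $25\log4<35$, the hypothesis $NK_{\max}\ge35\log(\Delta/\delta)$ gives $N\ge25\log(\Delta/\delta)$. The error probability is then at most $\delta$. $\square$
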